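# A Short Convergence Proof and the Exact Step Condition for the CQ Method for Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Chen (2007) stated that the CQ method for a nonexpansive semigroup in a Hilbert space converges strongly to the nearest common fixed point whenever the times $t_n$ tend to $0$. This statement is false. Under their other hypotheses, we give a short proof of convergence when $\sum_{t_n\le\delta}t_n^2=\infty$ for every $\delta>0$. The same proof yields the corrected theorem of Saejung (2008). For $t_n\to0$, our condition is $\sum t_n^2=\infty$, and it cannot be weakened: for every square-summable sequence of times, convergence to that point fails for some semigroup on $\mathbb R^2$ and some permitted choice of the relaxation parameters.

## 1. Introduction and preliminaries

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\mathbb N=\{0,1,2,\dots\}$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $P_Dx$ is the point of $D$ nearest to $x$. A *nonexpansive semigroup* on $C$ is a family of maps $T(t):C\to C$, $t\ge0$, such that

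1. $\|T(t)x-T(t)y\|\le\|x-y\|$ for $x,y\in C$ and $t\ge0$;
2. $T(0)$ is the identity and $T(s+t)=T(s)T(t)$ for $s,t\ge0$;
3. $t\mapsto T(t)x$ is continuous for each $x\in C$.

Its set of common fixed points is denoted by $F$.

In 2003, Nakajo and Takahashi [1] proved strong convergence of the CQ method for a semigroup, using the means $t_n^{-1}\int_0^{t_n}T(s)x_n\,ds$ with $t_n\to\infty$. The underlying projection scheme goes back to Haugazeau [2] and was studied abstractly by Bauschke and Combettes [3]. Also in 2003, Suzuki [4] showed that such means can be avoided in the implicit iteration

$$x_n=\alpha_nu+(1-\alpha_n)T(t_n)x_n. \tag{1.1}$$

In 2007, He and Chen [5] combined these ideas in the iteration

$$
\begin{aligned}
x_0&\in C,\\
y_n&=\alpha_nx_n+(1-\alpha_n)T(t_n)x_n,\\
C_n&=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\
Q_n&=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}&=P_{C_n\cap Q_n}x_0,
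\end{aligned}\tag{1.2}
$$

under the standing assumptions

$$F\ne\emptyset,\qquad t_n\ge0,\qquad 0\le\alpha_n\le a<1. \tag{1.3}$$

Their main result [5, Theorem 2.3] asserts that $x_n\to P_Fx_0$ whenever $t_n\to0$. **This assertion is false, so it cannot be proved as printed.** The choice $t_n\equiv0$ gives $x_n\equiv x_0$, and requiring $t_n>0$ does not help.

**Example 1.1.** Take $H=C=\mathbb R$, $T(t)x=e^{-t}x$, $x_0=1$, $\alpha_n=0$ and $t_n=2^{-n}$. If $0<x_n\le1$, then $C_n=(-\infty,\frac12(1+e^{-t_n})x_n]\subset Q_n$, so

$$x_{n+1}=\tfrac12(1+e^{-t_n})x_n\ge e^{-t_n}x_n.$$

Hence $x_n\ge e^{-2}$ for all $n$, although $F=\{0\}$.

In 2008, Saejung [6] pointed out the gap: the subsequence in [5, (2.16)], along which $\|T(t_n)x_n-x_n\|/t_n\to0$, is not shown to exist. He proved convergence [6, Theorem 2.2] under the conditions

$$\liminf_{n\to\infty}t_n=0,\qquad\limsup_{n\to\infty}t_n>0,\qquad\lim_{n\to\infty}(t_{n+1}-t_n)=0, \tag{1.4}$$

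and Chancelier [7] extended this to finitely many semigroups. These conditions exclude every sequence $t_n\to0$.

Here we prove convergence under (1.3) and the single condition

$$\sum_{n:\ t_n\le\delta}t_n^2=\infty\quad\text{for every }\delta>0. \tag{1.5}$$

It holds under (1.4), and for $t_n\to0$ it means $\sum t_n^2=\infty$. A separate construction, which the convergence proof does not use, shows that no square-summable sequence guarantees convergence. Thus we prove the theorem of He and Chen for every sequence of times for which it is true. We have not found (1.5) or this converse in the literature. Necessary and sufficient conditions for the implicit iteration (1.1) were studied by Akiyama and Suzuki [8].

The convergence proof is short for two reasons. First, the residuals $\|T(t_n)x_n-x_n\|$ are square-summable, so comparison with (1.5) produces the missing subsequence at once. Second, a single weak cluster point in $F$ is enough, because the inequality defining $Q_n$ then forces the whole sequence to converge to it in norm. We need neither the other cluster points, nor a proof that $F$ is closed and convex, nor the Kadec–Klee property. Opial's condition is replaced by the expansion of a square that underlies it.

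The individual estimates are known. Lemmas 2.1 and 2.2 are standard for Haugazeau's scheme (see [1] and [3, Theorem 3.5]), and (2.3) is Suzuki's estimate [4], also used in [5]. We prove them all below. The only results we quote are the following textbook facts.

**Lemma 1.2** [9]. *Let $D\subset H$ be nonempty, closed and convex, and let $x\in H$. Then $P_Dx$ exists and is the unique $y\in D$ with $\langle y-z,x-y\rangle\ge0$ for all $z\in D$.*

**Lemma 1.3** [9]. *Bounded sequences in $H$ have weakly convergent subsequences, and closed convex subsets of $H$ are weakly closed.*

## 2. Main results

Write $r_n=\|x_n-x_0\|$ and $e_n=\|T(t_n)x_n-x_n\|$.

**Lemma 2.1.** *Under (1.3), the iteration (1.2) is well defined, $F\subset C_n\cap Q_n$, and*

$$\|z-x_n\|^2\le\|z-x_0\|^2-r_n^2\qquad(z\in Q_n). \tag{2.1}$$

*Proof.* Expanding squares shows that $C_n$ and $Q_n$ are cut out of $C$ by affine inequalities, so they are closed and convex. It also shows that (2.1) is the inequality defining $Q_n$. Nonexpansiveness gives $\|y_n-p\|\le\|x_n-p\|$ for $p\in F$, so $F\subset C_n$. Finally, $F\subset Q_0=C$. If $F\subset Q_n$, then Lemma 1.2 shows that $x_{n+1}$ exists and that $F\subset C_n\cap Q_n\subset Q_{n+1}$. □

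**Lemma 2.2.** *Under (1.3), the sequence $r_n$ is nondecreasing, its limit $r$ satisfies $r\le\|p-x_0\|$ for all $p\in F$, and $\sum e_n^2<\infty$.*

*Proof.* Taking $z=p$ in (2.1) gives $r_n\le\|p-x_0\|$. Since $x_{n+1}\in C_n$, we have $(1-a)e_n\le\|y_n-x_n\|\le2\|x_{n+1}-x_n\|$. Taking $z=x_{n+1}$ in (2.1) therefore gives

$$\tfrac14(1-a)^2e_n^2\le\|x_{n+1}-x_n\|^2\le r_{n+1}^2-r_n^2, \tag{2.2}$$

and the right side telescopes. □

**Theorem 2.3.** *Let $\{T(t):t\ge0\}$ be a nonexpansive semigroup on a closed convex subset $C$ of a real Hilbert space. If (1.3) and (1.5) hold, then the sequence (1.2) converges strongly to $P_Fx_0$.*

*Proof.* For each $j\ge1$, infinitely many $n$ satisfy $0<t_n\le1/j$ and $e_n\le t_n/j$. Otherwise $\sum e_n^2<\infty$ would contradict (1.5) with $\delta=1/j$. Choose such indices $n_1<n_2<\cdots$, and put $s_j=t_{n_j}$ and $u_j=x_{n_j}$. By Lemma 1.3, along a subsequence $u_j\rightharpoonup q\in C$, with $\|q-x_0\|\le r$.

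Fix $t>0$ and let $m_j=\lfloor t/s_j\rfloor$, so that $m_js_j\to t$. Since $T(s_j)$ is nonexpansive, $\|u_j-T(m_js_j)u_j\|\le m_je_{n_j}\le t/j$. Hence

$$\|u_j-T(t)q\|\le\frac tj+\|u_j-q\|+\|T(m_js_j)q-T(t)q\|=\|u_j-q\|+o(1). \tag{2.3}$$

As $\{u_j\}$ is bounded, squaring gives

$$\|q-T(t)q\|^2+2\langle u_j-q,\,q-T(t)q\rangle\le o(1).$$

The inner product tends to $0$ along our subsequence, so $T(t)q=q$. Thus $q\in F$.

By Lemma 2.2, $q$ is a point of $F$ nearest to $x_0$. Every such nearest point $z$ has $\|z-x_0\|\le r$, so (2.1) gives

$$\|z-x_n\|^2\le r^2-r_n^2\to0.$$

Hence the nearest point is unique and $x_n\to P_Fx_0$. □

**Corollary 2.4.** *Under (1.3), $x_n\to P_Fx_0$ in each of the following cases:*

*(i) $t_n\to0$ and $\sum t_n^2=\infty$;*

*(ii) Saejung's conditions (1.4) hold.*

*Proof.* In case (i), condition (1.5) is immediate. In case (ii), let $0<\delta<\limsup t_n$. The sequence passes from below $\delta/2$ to above $\delta$ infinitely often, and its increments are eventually smaller than $\delta/2$. So it visits $[\delta/2,\delta]$ infinitely often, which gives (1.5). □

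This completes the convergence proof. It remains to show that (i) cannot be improved. The idea is to keep the iterates moving perpendicularly to $x_n-x_0$, with steps of length $O(t_n)$, so that $r_n^2$ grows by only $O(t_n^2)$ at each step.

**Theorem 2.5.** *Let $t_n\ge0$ and $\sum t_n^2<\infty$. There exist a nonexpansive semigroup on $C=H=\mathbb R^2$ and parameters $\alpha_n$ satisfying (1.3) such that, for $x_0=0$,*

$$\|P_Fx_0\|^2=17\qquad\text{and}\qquad\|x_n\|^2\le5\quad(n\in\mathbb N).$$

*Proof.* If $t_n=0$, then $x_{n+1}=P_{Q_n}x_0=x_n$, so we may delete the zero terms. If only finitely many terms remain, we append a positive square-summable tail; the original iterates are then among the new ones. Rescaling time in the semigroup, we may assume that all $t_n>0$ and $t_0=4$.

With $c^+=\max\{c,0\}$, define

$$T(t)(\xi,\eta)=\big(\xi+\min\{t,(1-\xi)^+\},\ \eta+\min\{t,(4-\eta)^+\}\big).$$

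Each coordinate rises at unit speed while it is below its threshold, and otherwise stays fixed. Both coordinate maps are continuous and piecewise linear with slopes $0$ and $1$, so this is a nonexpansive semigroup. We have $F=[1,\infty)\times[4,\infty)$ and $p:=P_F0=(1,4)$.

Put $\beta_n=1-\alpha_n$ and $d_n=T(t_n)x_n-x_n$. Then

$$C_n=\{z:\langle z-x_n,d_n\rangle\ge\tfrac12\beta_n\|d_n\|^2\},\qquad Q_n=\{z:\langle z-x_n,x_n\rangle\ge0\}. \tag{2.4}$$

*Step 1: the initial terms.* Choose $N\ge1$ with $\sum_{n\ge N}t_n^2\le10^{-5}$, so that $t_n<1/300$ for $n\ge N$. Take $\beta_0=1$, which gives $x_1=p/2=(\frac12,2)$.

For $1\le n<N$, take $\beta_n=(100N)^{-2}$. The point $z=(1-\beta_n)x_n+\beta_np$ lies in $Q_n$ by convexity. It lies in $C_n$ because

$$\|y_n-z\|=\beta_n\|T(t_n)x_n-p\|\le\beta_n\|x_n-p\|=\|x_n-z\|.$$

By (2.2) and convexity of the squared norm,

$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}\|^2-\|x_n\|^2\le\|z\|^2-\|x_n\|^2\le17\beta_n.$$

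Consequently

$$\|x_N-(\tfrac12,2)\|\le\tfrac1{20},\qquad\tfrac{17}4\le\|x_N\|^2\le\tfrac92. \tag{2.5}$$

*Step 2: perpendicular steps.* Let

$$K=\{(\xi,\eta):0\le\xi\le\tfrac{21}{20},\ \eta>0,\ \tfrac{17}4\le\xi^2+\eta^2\le5\},\qquad h(\xi,\eta)=1-\xi.$$

Then $x_N\in K$, and on $K$ we have $\frac74\le\eta\le\frac94$ and $2\le\|x\|\le\frac94$. Call $x$ *admissible at time* $n\ge N$ if $x\in K$ and $h(x)\notin(t_n/3,\,2t_n/3)$.

Suppose that $x=x_n=(\xi,\eta)$ is admissible, and drop the index $n$ from $t$, $\beta$ and $d$. Then $d=t(s,1)$, where $s=\min\{1,h(x)^+/t\}$. Put $g=s\eta-\xi$. There are two possibilities.

- If $h(x)\ge2t/3$, then $s\ge\frac23$ and $0\le\xi<1$, so $\frac16\le g\le s\eta$.
- If $h(x)\le t/3$, then $s\le\frac13$ and $\xi\ge1-t/3$, so $\frac16\le-g\le\frac{21}{20}$.

We claim that $x_{n+1}=x+\Delta$, where

$$\Delta=\beta t\,\frac{1+s^2}{2g}\,(\eta,-\xi). \tag{2.6}$$

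Indeed, $\langle\Delta,x\rangle=0$ and $\langle\Delta,d\rangle=\frac12\beta\|d\|^2$, so $x+\Delta$ lies on both boundary lines in (2.4). Also $\|\Delta\|\le14\beta t$. Write $d=\kappa x+\nu\Delta$. Using $\|d\|\ge t$, we get

$$\kappa\le\frac{\|d\|}2<\frac{\|d\|}{392\,t}\le\frac{\beta\|d\|^2}{2\|\Delta\|^2}=\nu.$$

Thus $x+\Delta=(1-\kappa/\nu)x+d/\nu$ is a nonnegative combination of the two inward normals. Lemma 1.2 proves the claim.

Put $\ell=t(1+s^2)\eta/(2|g|)$, which does not depend on $\beta$. The bounds on $g$ give $2t/3\le\ell\le14t$, and

$$h(x_{n+1})=\begin{cases}h(x)-\beta\ell,&h(x)\ge2t/3,\\ h(x)+\beta\ell,&h(x)\le t/3.\end{cases} \tag{2.7}$$

If $x_N,\dots,x_n$ are all admissible at their respective times, then $x_{n+1}\in K$. To see this, note that orthogonality and (2.5) give

$$\tfrac{17}4\le\|x_{n+1}\|^2\le\tfrac92+196\cdot10^{-5}<5.$$

Each coordinate changes by less than $\frac1{20}$, so $\eta$ stays positive. By (2.7), $\xi$ either increases from below $1$ or decreases from at least $1-t/3$, so it stays in $[0,\frac{21}{20}]$.

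*Step 3: staying admissible.* By a *successor* of an admissible point we mean the point $x+\Delta$ given by (2.6) for some $\beta\in[\frac1{50},1]$. Let

$$\varphi(u)=\min\{2u,\ \tfrac u2+\tfrac18\}.$$

Starting from $E_N=\{x_N\}$, we construct nonempty compact connected sets $E_n$ with two properties. First, every point of $E_{n+1}$ is a successor of a point of $E_n$ that is admissible at time $n$; by Step 2, this keeps the sets in $K$. Second, the interval $h(E_n)=[\lambda_n,\mu_n]$ satisfies

$$\mu_n\ge\varphi(\lambda_n). \tag{2.8}$$

For $n=N$, (2.8) holds because $h(x_N)\ge\frac14$. Given $E_n$, put $t=t_n$ and distinguish three cases.

(a) *$\lambda_n\ge2t/3$.* Every point of $E_n$ is admissible. Let $E_{n+1}$ be the set of all their successors, a continuous image of $E_n\times[\frac1{50},1]$. By (2.7),

$$\lambda_{n+1}\le\lambda_n-\tfrac{2t}3,\qquad\mu_{n+1}\ge\mu_n-\tfrac{14t}{50}\ge\mu_n-\tfrac t3.$$

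Both slopes of $\varphi$ are at least $\frac12$, so (2.8) persists.

(b) *$\lambda_n\le t/3$.* Select $x\in E_n$ with $h(x)=\lambda_n$, and let $E_{n+1}$ be the segment of its successors. Then $h(E_{n+1})=[\lambda_n+\ell/50,\ \lambda_n+\ell]$. Since $\ell\ge2t/3$, we get $\mu_{n+1}\ge2\lambda_{n+1}$, which implies (2.8).

(c) *$t/3<\lambda_n<2t/3$.* Here $\mu_n\ge\varphi(t/3)=2t/3$, so we can select $x\in E_n$ with $h(x)=2t/3$. Let $E_{n+1}$ consist of its successor for $\beta=1$. Then $\mu_{n+1}=\lambda_{n+1}\le0$, and (2.8) holds again.

If (b) or (c) occurs infinitely often, then each selected point is reached from the previous one by a chain of admissible points, and we concatenate these chains. Otherwise only (a) occurs from some time $M$ on. In that case we follow a chain to any point of $E_M$ and continue with $\beta_n=1$.

Either way, we obtain $\beta_n\in[\frac1{50},1]$ for $n\ge N$ such that $x_n\in K$ for all $n\ge N$. Since $\|x_n\|$ is nondecreasing, $\|x_n\|^2\le5$ for every $n$. Finally, (1.3) holds with $a=1-(100N)^{-2}$. □

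Corollary 2.4(i) and Theorem 2.5 together give the exact form of [5, Theorem 2.3].

**Corollary 2.6.** *Let $t_n\ge0$ and $t_n\to0$. The following are equivalent.*

*(i) For every nonexpansive semigroup with $F\neq\emptyset$ on a closed convex subset $C$ of a real Hilbert space, every $x_0\in C$, and every sequence $\{\alpha_n\}\subset[0,1)$ with $\sup_n\alpha_n<1$, the sequence (1.2) converges strongly to $P_Fx_0$.*

*(ii) $\sum_{n=0}^\infty t_n^2=\infty$.*

For example, when $t_n=(n+1)^{-\gamma}$ with $\gamma>0$, statement (i) holds exactly for $\gamma\le\frac12$. The parameters $\alpha_n$ in Theorem 2.5 depend on $\{t_n\}$; we make no necessity claim for a sequence $\{\alpha_n\}$ prescribed in advance.

## References

[1] K. Nakajo and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups," *Journal of Mathematical Analysis and Applications*, vol. 279, no. 2, pp. 372–379, 2003.

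[2] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, thesis, Université de Paris, 1968.

[3] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Mathematics of Operations Research*, vol. 26, no. 2, pp. 248–264, 2001.

[4] T. Suzuki, "On strong convergence to common fixed points of nonexpansive semigroups in Hilbert spaces," *Proceedings of the American Mathematical Society*, vol. 131, no. 7, pp. 2133–2136, 2003.

[5] H. He and R. Chen, "Strong convergence theorems of the CQ method for nonexpansive semigroups," *Fixed Point Theory and Applications*, vol. 2007, Article ID 59735, 8 pages, 2007.

[6] S. Saejung, "Strong convergence theorems for nonexpansive semigroups without Bochner integrals," *Fixed Point Theory and Applications*, vol. 2008, Article ID 745010, 7 pages, 2008.

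[7] J.-P. Chancelier, "A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces," arXiv:0909.3393, 2009.

[8] S. Akiyama and T. Suzuki, "Browder's convergence for one-parameter nonexpansive semigroups," *Canadian Mathematical Bulletin*, vol. 55, 2012.

[9] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.
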